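# PAC Verification of Algorithms That Run on Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutreja and Shafer (2023) defined PAC verification of an *algorithm*, in which a verifier with little data uses an untrusted prover to match the loss that the algorithm attains with much more data. Known general protocols compete with an algorithm whose statistical queries are answered adversarially. We compete with the algorithm as it actually runs on i.i.d. samples, with no assumption on the distribution.

First, consider any classifier that aggregates real-valued votes of $n$ training examples by a monotone function. Over a domain of $d$-bit points, we verify it with $\tilde O(n^{2/3}d^{1/3}/\varepsilon^2)$ samples. This covers $k$-nearest neighbors for every $k$ and every metric, kernel rules, and their bagged versions. Second, we show that both exponents $2/3$ and $1/3$ are optimal, already for the nearest neighbor rule on the Boolean cube. Third, we consider algorithms with $b$ adaptive batches of statistical queries, each of partition size $s$ and evaluated on $\Theta(s)$ fresh samples. For fixed $b$, their worst-case verification complexity is $\Theta(s^{1-1/(3\cdot2^b-2)})$, and it is $\Omega(s)$ once $b\ge\log_2\log_2 s$.

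## 1 Introduction

A client pays a provider to collect $n$ examples and train a nearest neighbor classifier. The provider returns a classifier with 30% error. The client can confirm this number with a small holdout set. It is much harder to tell whether honest work would have produced 10% error, because that appears to require collecting the $n$ examples.

Goldwasser, Rothblum, Shafer and Yehudayoff (2021) introduced PAC verification for questions of this kind, with the best hypothesis in a class as the benchmark. That benchmark does not suit nearest neighbors, which can fit any labeling of its training points and has no agnostic PAC guarantee. Mutreja and Shafer (2023) proposed using the expected loss of a given algorithm as the benchmark, and posed the problem of designing protocols for algorithms used in practice.

Their protocol for statistical query (SQ) algorithms competes with an essentially worst-case oracle. It therefore suffices to check that the prover's answers are within tolerance. An algorithm that sees real samples can do much better than it does against such an oracle. It can exploit biases too small for the verifier to measure, and examples too rare for the verifier to see. A single rare example may be the nearest neighbor of half the population.

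We show that verification is nevertheless polynomially cheaper than execution for two broad families of algorithms. In both cases the verifier tests whatever its samples allow. It then bounds how many different things the algorithm could learn from the rest of the distribution, and competes with all of them.

### 1.1 Our Contributions

Our main result is a protocol for *voting rules*, a family that includes the classical local averaging methods of nonparametric classification (see Devroye, Györfi and Lugosi, 1996). It is polynomially cheaper than collecting the training set whenever $d\le n^{1-\Omega(1)}$. To our knowledge, no distribution-free protocol with $o(n)$ samples was known even for the nearest neighbor rule.

We match this with a lower bound for nearest neighbors in Hamming distance. For $\log^3n\lesssim d\le n$ and constant accuracy, verifying that algorithm takes $\tilde\Theta(n^{2/3}d^{1/3})$ samples. Matching its loss without a prover takes $\Theta(n)$.

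Finally, we settle the SQ setting of Mutreja and Shafer for the oracle that answers with empirical frequencies, at constant precision. Their $\sqrt s$ bound becomes $s^{3/4},s^{9/10},s^{21/22},\dots$ for one, two, three and more batches. Each of these is tight up to a constant factor.

Our protocols consist of one message, and the honest prover needs polynomially many samples. The results concern sample complexity only: we do not claim that either party runs in polynomial time.

### 1.2 Related Works

Interactive proofs for distributions originate with Chiesa and Gur (2018); see also Herman and Rothblum (2022) and Canonne et al. (2026). For hypothesis classes, Gur et al. (2024) give protocols with few labeled examples, and Bun, Desai and Ferreira Pinto (2026) relate verification to identity testing against bounded distinguishers. Blum and Hu (2018) estimate nearest neighbor performance with few label queries to a large unlabeled pool. We count every sample.

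The closest results are the SQ protocols of Mutreja and Shafer (2023) and of Ngo and Kim (2026). The latter verify $k$ adaptive queries of tolerance $\tau$ with $O(\log(k)/\tau^2)$ samples. Both certify an execution under *some* valid oracle. Theorem 3 shows that their bounds do not extend to the sampling oracle, which is a batched form of the honest oracle of Yang (2005).

We borrow several techniques.

- The reduction in Lemma 4 follows Chiesa and Gur, and Mutreja and Shafer.
- Lemma 6 controls the variance of a mean test by also testing the tensor square, an idea of Canonne et al. (2021).
- Lemma 8 uses the boosting argument of Trevisan, Tulsiani and Vadhan (2009), as applied to simulated labels by Dwork et al. (2021).
- Lemma 9 uses the symbol splitting of Diakonikolas and Kane (2016), and parallels the high-confidence tester of Diakonikolas et al. (2018).
- Our SQ lower bound uses the second moment method (Ingster and Suslina, 2003) with random codes, as in covert communication (Bloch, 2016).

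### 1.3 Preliminaries

All domains are finite. We write $\Delta(\Omega)$ for the distributions on $\Omega$, and $QF=\mathbb E_{z\sim Q}F(z)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$. Appendix C lists the standard inequalities we use.

A loss is a function $L:\Omega\times\mathcal H\to[0,1]$. Its population and empirical averages are $L_D(h)$ and $L_S(h)$. For an algorithm $A$ that draws i.i.d. samples from $D$, let $L_D(A)$ be the expected population loss of its output.

**Definition 1 (PAC verification of an algorithm; Mutreja and Shafer, 2023).** Suppose a verifier has $m_V$ i.i.d. samples from $D$ and an honest prover has $m_P$. They *PAC verify $A$ with parameters $(\varepsilon,\delta)$* if the following hold for every $D\in\Delta(\Omega)$.

- **Completeness.** With the honest prover, with probability at least $1-\delta$ the verifier outputs some $h$ with $L_D(h)\le L_D(A)+\varepsilon$.
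- **Soundness.** With any prover, even one that knows $D$, with probability at least $1-\delta$ the verifier rejects or outputs such an $h$.

In classification, $\Omega=X\times\{0,1\}$, the set $\mathcal H$ contains all functions $h:X\to[0,1]$, and the loss is $|h(x)-y|$. Our upper bound outputs a Boolean classifier, which need not be one that $A$ could produce. Our lower bound allows any output.

**Definition 2 (Voting rule).** A *voting rule of size $n$* maps a training set $z_1,\dots,z_n$ to the classifier
$$x\mapsto f_x\big(g(x,z_1),\dots,g(x,z_n)\big).$$
Here $g:X\times\Omega\to\mathbb R$ is arbitrary, and each $f_x:\mathbb R^n\to[0,1]$ is nondecreasing in every coordinate.

## 2 Technical Overview

### 2.1 Bounds for Verification of Voting Rules

**Theorem 1.** Let $1\le d\le n$, $|X|\le2^d$ and $\varepsilon,\delta\in(0,1)$. Every voting rule of size $n$ on $X$ is PAC verifiable by a one-message protocol with
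$$m_V=O\!\left(\frac{n^{2/3}d^{1/3}}{\varepsilon^2}\log^4\frac{2n}{\varepsilon\delta}\right),\qquad m_P=\mathrm{poly}(n,1/\varepsilon,1/\delta).$$

*Proof Idea.* The prover sends a distribution $P$. By monotonicity, the expected prediction at $x$ is essentially determined by the distribution function of a vote at $x$, known to the resolution of $n$ samples. We encode these functions, for $m$ validation points, as the mean of one random vector.

With about $m$ samples the verifier can check this mean, with two exceptions. One is a subspace of dimension about $(n/m)^2$. The other is a set of influential examples, or *hubs*, of which a training set contains about $(n/m)^2$. Enumerating both gives a list of about $\exp(dn^2/m^2)$ predictors, one of which imitates the algorithm. Competing with the list takes about $dn^2/m^2$ samples. This equals $m$ when $m=n^{2/3}d^{1/3}$. ∎

**Theorem 2.** There are constants $C,c>0$ as follows. Let $n\ge2$ and $C\log^3n\le d\le n/k$. Let $A$ be the $k$-nearest neighbor rule for Hamming distance on $\{0,1\}^d$, with $n$ training examples and any tie-breaking. Every protocol that PAC verifies $A$ with parameters $(1/10,1/3)$ has
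$$m_V\ge c\,(n/k)^{2/3}d^{1/3}/\log^{4/3}n.$$

*Proof Idea.* We build $r$ clusters, each labeled according to a secret of about $d$ bits. The secret is shared among a few rare hubs, so that the nearest hub always has the right label. To notice this structure, the verifier needs either about $d$ examples from one cluster or two hub examples from one cluster. For $k=1$ that takes about $\min\{rd,n/\sqrt r\}$ samples. ∎

### 2.2 Statistical Queries Answered by Samples

A batch of Boolean queries has *partition size* at most $s$ if all its queries are functions of one map $\pi:\Omega\to[s]$. A *$(b,s,n)$-algorithm* is a randomized algorithm that adaptively chooses $b$ such batches. Each batch is answered by its empirical frequencies on $n$ fresh samples. Let
$$\lambda_b=1-\frac1{3\cdot2^b-2}.$$

**Theorem 3.**

(a) Fix $b,\varepsilon,\delta$. For every loss, every $(b,s,n)$-algorithm with $s\le n$ is PAC verifiable by a one-message protocol with $m_V=O(n^{\lambda_b})$ and $m_P=\mathrm{poly}(n)$.

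(b) There are absolute constants $c,s_0>0$ as follows. For all $b\ge1$ and $n\ge s\ge s_0$, there are a loss and a $(b,s,n)$-algorithm whose verification with parameters $(1/10,1/3)$ requires $m_V\ge cs^{\lambda_b}$.

*Proof Idea.* Suppose the algorithm has learned $r$ bits that are hidden from the verifier. The verifier must then test about $e^r$ possible next batches, each with error $e^{-r}$. At that confidence, the next batch can hide about $(n/m)\sqrt{nr}$ further bits. Verification is possible when $b$ steps of this recursion end below $m$. Random codes attain the recursion. The proof is in Appendix B. ∎

### 2.3 Examples

**Example 1 (Nearest neighbors).** For any distance $\rho$, let $g(x,(x',y))=(2y-1)e^{-\rho(x,x')}$. Count the positive votes among the $k$ largest in absolute value, breaking ties by index. As one vote increases, it passes from selected and nonpositive, to unselected, to selected and positive. The count never decreases along the way. Hence $k$-nearest neighbors is a voting rule. So is any version with nonnegative, nonincreasing rank weights, since it thresholds a nonnegative combination of these counts.

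A prover is needed for the savings. Label $\lfloor n/40\rfloor$ equally likely points at random. The nearest neighbor rule has loss at most $e^{-40}$, while a learner with $o(n)$ samples has expected loss $1/2-o(1)$.

**Example 2 (Kernel rules).** Let $g(x,(x',y))=(2y-1)K(x,x')$ for any $K\ge0$. The sign of the sum of votes is monotone, and so is the fraction of their total weight that is positive. This covers histogram rules, Nadaraya–Watson prediction, and softmax attention over labeled examples with a fixed embedding.

**Example 3 (Bagging).** Averaging a voting rule over subsamples or bootstrap resamples preserves monotonicity. So does thresholding that average.

## 3 A Lower Bound for PAC Verification of Nearest Neighbors

**Lemma 4.** Let $D_0$ satisfy $L_{D_0}(h)\ge2/5$ for all $h$. Let $D$ be a random distribution that always satisfies $L_D(A)\le1/10$. If $\mathrm{TV}(D_0^t,\mathbb E[D^t])\le1/4$, then verifying $A$ with parameters $(1/10,1/3)$ requires $m_V>t-200$.

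*Proof.* Suppose $m_V\le t-200$. Given $t$ samples, run the verifier on the first $m_V$, against the honest prover supplied with its own samples from $D_0$. Answer "yes" if the verifier outputs a hypothesis whose loss on the next 200 samples exceeds $3/10$.

Under $D_0$, completeness and Hoeffding's inequality give "yes" with probability at least $2/3-e^{-4}$. Under each $D$, soundness gives probability at most $1/3+e^{-4}$. The difference exceeds $1/4$, a contradiction. ∎

*Proof of Theorem 2.* Set
$$K=\lceil2\log_2n\rceil,\quad q=\Big\lfloor\frac d{735K^2}\Big\rfloor,\quad\omega=\frac{40k(K+1)}n,\quad r=\lfloor(q\omega)^{-2/3}\rfloor,\quad t=\lfloor rq/8\rfloor.$$
For large $C$, the hypotheses imply that $n$ is large, $q\ge100\ln n$ and $q\omega\le1$. Therefore $r\ge1$ and $rq\le1/\omega\le n$.

**The distribution.** There are $r$ clusters. Each has its own independent uniform values $w_{ia}\in\{0,1\}$ and $u_{ia}\in\{0,\dots,4K-1\}$ for $(i,a)\in[K]\times[q]$. A cluster contains *hubs* $j=0,\dots,K$, and *bulk points* specified by $(a_1,\dots,a_K)\in[q]^K$ and a tag. With $M=5K^2q$, points are encoded as follows.

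| Field | Length | Bulk point | Hub $j$ |
|---|---|---|---|
| Data | $M$, in $Kq$ segments of $5K$ bits | Ones in the segments $(i,a_i)$, zeros elsewhere | Segment $(i,a)$ has $u_{ia}+jw_{ia}$ ones, then zeros |
| Padding | $2M$ | Zeros | Initial ones that bring the weight of these two fields to $M+j^2$ |
| Tag | $64M$ | $16M$ independent uniform unit vectors in $\{0,1\}^4$ | Zeros |
| Address | $80M$ | The cluster's codeword | The cluster's codeword |

This uses $147M\le d$ bits, and the remaining bits are zero. The codewords have pairwise distance at least $20M$. They can be chosen greedily, because a ball of that radius covers at most an $e^{-10M}$ fraction of the addresses.

Hub $j$ has label $j\bmod2$. A bulk point has label $\sigma\bmod2$, where $\sigma=\sum_iw_{ia_i}$. Under $D$, each hub has mass $40k/n$, for a total of $r\omega\le1/q$. The remaining mass is uniform on bulk points.

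Let $D_0=\mathbb E[D]$. Bulk labels are uniform under $D_0$, so every $h$ has $L_{D_0}(h)\ge2/5$.

**The algorithm succeeds.** The distance from a bulk point to hub $j$ of its cluster is
$$5K^2+17M-2\sum_iu_{ia_i}-\sigma^2+(j-\sigma)^2\le19M.$$
It is uniquely minimized at $j=\sigma$. Other clusters are at distance at least $20M$. So is an independently drawn bulk point, except with probability $e^{-M/2}$, by Hoeffding's inequality for the tags. Hub $\sigma$ occurs at least $k$ times in the training set, except with probability $e^{-5}$. Hence
$$L_D(A)\le1/q+ne^{-M/2}+e^{-5}\le1/10.$$

**The verifier cannot tell.** An observed hub $j$ *exposes* position $(i,a)$ if $u_{ia}+jw_{ia}\notin[j,4K-1]$. Positions are exposed independently, each with probability $j/4K\le1/4$. Given that hub, the bits $w_{ia}$ at unexposed positions remain independent and uniform.

Consider $t$ samples and the following event, which depends only on their unlabeled parts.

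1. No cluster contributes two hub samples.
2. No cluster contributes more than $q/4$ bulk samples.
3. Every bulk sample uses a position $(i,a_i)$ that is unexposed and is not used by an earlier bulk sample of its cluster.

Condition 1 fails with probability at most $r(t\omega)^2/2\le1/128$. Condition 2 fails with probability at most $re^{-q/24}$. Given these two, each of the $K$ positions of a bulk sample is exposed or already used with probability at most $1/2$, independently. So condition 3 fails with probability at most $t2^{-K}$. The total is below $1/4$.

On condition 1, the unlabeled samples have the same probabilities under $D_0^t$ and $\mathbb E[D^t]$. On condition 3, each bulk label involves a fresh uniform bit. The bulk labels are then independent and uniform under both laws. Thus $\mathrm{TV}(D_0^t,\mathbb E[D^t])\le1/4$.

Lemma 4 gives $m_V>t-200=\Omega(q^{1/3}\omega^{-2/3})$, which is the claimed bound. ∎

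## 4 Verification of Voting Rules

Let $C_0$ be a sufficiently large absolute constant. Until the final sample count, constants in $O(\cdot)$ do not depend on $C_0$. Let $G=2^\ell$ be the least power of two that is at least $(C_0n/\varepsilon\delta)^4$, and set
$$\theta=\frac{\varepsilon^2}{C_0n\ell^2},\qquad\eta=\sqrt{n\theta},\qquad m=\Big\lceil\frac{C_0^2n^{2/3}d^{1/3}\ell^3}{\varepsilon^2}\Big\rceil.$$
Since $\ell^3\le\sqrt G$, we have $m\le G$ and $8\ell/G\le\theta$. Also $\theta m^3\ge n$.

The verifier appends an independent uniform element of $[G]$ to each of its samples, and extends the prover's distribution $P$ in the same way. The voting rule ignores this coordinate. We can therefore work on $Z=X\times\{0,1\}\times[G]$ and assume that every point has $P$-mass at most $1/G$.

For $Q\in\Delta(Z)$, let $a_Q(x)$ be the expected prediction at $x$ when the training set is drawn from $Q^n$. The loss is affine in the prediction, so $L_D(A)=L_D(a_D)$. For each $x$, fix a total order on $Z$ along which $g(x,\cdot)$ is nondecreasing.

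### 4.1 Two Tools

**Lemma 5.** Suppose that every prefix $R$ of the order for $x$, or of its reverse, satisfies
$$|Q(R)-Q'(R)|\le\alpha\sqrt{(Q(R)+1/n)/n}.$$
Then $|a_Q(x)-a_{Q'}(x)|\le2\alpha\sqrt{\ln(3n)}$.

*Proof.* We may assume $\alpha\le1$. Let $F,F'$ be the distribution functions of $Q,Q'$ in the order for $x$, and put
$$e(u)=\alpha\sqrt{(\min\{u,1-u\}+1/n)/n}.$$
The hypothesis gives $F'\le F+e(F)$.

Since $|e'|\le1/2$ and $e(0)=e(1)=\alpha/n$, the function $1+e'$ is a probability density on $[0,1]$. Its $\chi^2$-divergence from uniform is
$$\int_0^1(e')^2=\frac{\alpha^2}{2n}\ln(1+n/2).$$
Move its top $\alpha/n$ mass to the point $0$, and let $U$ have the resulting law. The distribution function of $U$ is $\min\{1,u+e(u)\}$. By Pinsker's inequality, $n$ copies of $U$ are within total variation distance $\alpha+\frac\alpha2\sqrt{\ln(1+n/2)}$ of $n$ uniform variables.

Let $F^{-1}(u)$ be the first point $z$ with $F(z)\ge u$. It maps a uniform variable to $Q$. The variable $F^{-1}(U)$ has distribution function at least $F'$, so it is stochastically dominated by $Q'$. Monotonicity of $f_x$ now gives $a_{Q'}(x)\ge a_Q(x)-2\alpha\sqrt{\ln(3n)}$. Reversing the order and using $1-f_x$ gives the other inequality. ∎

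Call a map $F:Z\to\mathbb R^J$ *$t$-flat* if
$$\max_z\|F(z)\|^2\le tm^2\qquad\text{and}\qquad\|P(FF^\top)\|_{\mathrm F}\le tm.$$

**Lemma 6.** Let $F$ be $t$-flat, with coordinates that are scalar multiples of the indicators of sets $E_1,\dots,E_J$. There is a test that uses $O(m\ell)$ samples from $D$ and does the following with probability at least $1-1/G$.

- It accepts if $|D(E_i\cap E_j)-P(E_i\cap E_j)|\le1/(2mJ)$ for all $i,j$.
- It rejects if $\|DF-PF\|>64\sqrt t$.

The same holds for a $t$-flat map $F=\Pi'F_0$, where $\Pi'$ is an orthogonal projection, $F_0$ has such coordinates, and $\max_z\|F_0(z)\|^2\le tm^2$. In that case the sets $E_i$ are those of $F_0$.

*Proof.* Let $\bar F=(F-PF)/(2m\sqrt t)$, so $\|\bar F\|\le1$. Put
$$\mu=D\bar F,\qquad\Sigma=D(\bar F\bar F^\top),\qquad u=m^2\|\mu\|^2,\qquad v=m^2\|\Sigma\|_{\mathrm F}^2.$$
From two independent samples of size $m$, compute
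$$U=\sum_{i,j}\langle\bar F(z_i),\bar F(z'_j)\rangle,\qquad V=\sum_{i,j}\langle\bar F(z_i),\bar F(z'_j)\rangle^2.$$
Accept if both are at most 10. Their means are $u$ and $v$. Only terms that share a sample are correlated, so
$$\operatorname{Var}U\le m^2\|\Sigma\|_{\mathrm F}^2+2m^3\mu^\top\Sigma\mu\le v+2u\sqrt v.$$
Apply the same bound to $\bar F\otimes\bar F$. Since all inner products lie in $[-1,1]$, it gives $\operatorname{Var}V\le v+2v^{3/2}$.

In the rejection case, $w=\max\{u,v\}\ge1024$. The statistic with mean $w$ has variance at most $3w^{3/2}$. By Chebyshev's inequality it is at most 10 with probability less than $1/10$.

For the acceptance case, note that under $P$ the map $\bar F$ has mean zero and a second moment of Frobenius norm at most $1/(4m)$. Passing to $D$ changes each entry of the first and second moments by at most $1/(2mJ)$. In the projected version this holds before projecting, and projection does not increase the norm of the change. Hence $u,v\le1$, and the test rejects with probability at most $6/81$.

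Repeat $O(\ell)$ times and take the majority. ∎

### 4.2 A Short List of Predictors

The next lemma is the main step. It holds for every $P$, whether or not the prover is honest.

**Lemma 7.** Given $P$ and $\mathbf x=(x_1,\dots,x_m)$, one can construct $O(\ell)$ pairs $(F,t)$ to which Lemma 6 applies, and a nonempty list $\mathcal L(P,\mathbf x)\subseteq[0,1]^m$, with the following properties.

1. $\ln|\mathcal L|\le\varepsilon^2m/64$.
2. Call $Q$ *plausible* if $\|QF-PF\|\le64\sqrt t$ for all the pairs. For every plausible $Q$, some $v\in\mathcal L$ satisfies $\frac1m\sum_i|v_i-a_Q(x_i)|\le\varepsilon/4$.
3. Each $F$ has at most $4G^2$ coordinates. The underlying sets belong to a family of size $\exp(\mathrm{poly}(G))$ that does not depend on $P$ or $\mathbf x$.

*Proof.* Number the orders for $x_1,\dots,x_m$ and their reverses by $i\in[N]$, where $N=2m$.

**Step 1: certifying that prefixes have mass.** The accuracy required by Lemma 5 depends on $Q(R)$, which might be far smaller than $P(R)$. We first certify a lower bound on $Q(R)$.

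Consider the scales $u\in\{1/n,2/n,4/n,\dots\}\cap(0,1]$, of which there are at most $\ell$. For each, set $\kappa_u=\lfloor\eta^2Nu^2m^2\rfloor$. This is at least 1 because $\theta m^3\ge n$.

Construct cells $C_{u,1},\dots,C_{u,N}$ in turn. A point is *saturated* at scale $u$ once it lies in $\kappa_u$ of these cells. Take the shortest prefix of order $i$ whose unsaturated points have $P$-mass at least $u$, and let $C_{u,i}$ be the set of those points. If there is no such prefix, the cell is empty. Every cell has mass at most $u+1/G\le2u$.

Let $H_1$ be the set of points that end up saturated at some scale. Then
$$P(H_1)\le\sum_u\frac{2uN}{\kappa_u}\le\sum_u\frac4{\eta^2um^2}\le\frac8{\theta m^2}.$$

The map $\Gamma_u=(\mathbf 1_{C_{u,i}})_{i\in[N]}$ satisfies $\|\Gamma_u\|^2\le\kappa_u$ and
$$\|P(\Gamma_u\Gamma_u^\top)\|_{\mathrm F}^2=\sum_{i,j}P(C_{u,i}\cap C_{u,j})^2\le4u^2N\kappa_u.$$
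It is therefore $2\eta Nu^2$-flat. We include the pairs $(\Gamma_u,2\eta Nu^2)$.

For a plausible $Q$, call order $i$ *exceptional* if $|Q(C_{u,i})-P(C_{u,i})|>u/2$ for some $u$. Each scale contributes $O(\eta N)$ exceptional orders, so their fraction is $O(\ell\eta)$. Every prefix $R$ of a non-exceptional order satisfies
$$P(R\setminus H_1)\le4Q(R)+1/n.\tag{1}$$
Indeed, suppose $p=P(R\setminus H_1)\ge1/n$, and choose a scale $u\in(p/2,p]$. Then $R$ contains $C_{u,i}$, and that cell has $P$-mass at least $u$. So $Q(R)\ge u/2\ge p/4$.

**Step 2: testing the distribution functions.** Let $R_{i,0}=\varnothing$. For $j\in[G]$, let $R_{i,j}$ be the longest prefix $R$ of order $i$ with $P(R\setminus H_1)\le j/G$. Since points have mass at most $1/G$,
$$P\big((R_{i,j}\setminus R_{i,j'})\setminus H_1\big)\le2(j-j')/G\qquad\text{for }j'<j.\tag{2}$$

Define a map $\Phi^0$ with one coordinate for each order $i$ and each dyadic interval $(j',j]\subseteq(0,G]$ of integer length, namely
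$$\sqrt{G/(Nj)}\cdot\mathbf 1_{R_{i,j}\setminus R_{i,j'}}.$$
By (2), each of the $\ell+1$ interval lengths contributes at most $\sum_{a\le G}2/a$ to the $P$-expectation of $\|\Phi^0\|^2\mathbf 1_{Z\setminus H_1}$. That expectation is thus at most $8\ell^2$.

Define the set of hubs and the truncated map by
$$H=H_1\cup\{z:\|\Phi^0(z)\|^2>\theta m^2\},\qquad\Phi=\Phi^0\,\mathbf 1_{Z\setminus H}.$$
Markov's inequality gives $P(H)\le16\ell^2/(\theta m^2)$. Put $\gamma=P(H)+1/m$. We include three more pairs.

- The pair $(\mathbf 1_H,\gamma/m)$. It is flat, and every plausible $Q$ has $Q(H)\le65\gamma$.
- The pair $((I-\Pi)\Phi,\theta)$. Here $\Pi$ projects onto the top $r=\lceil(8\ell^2/\theta m)^2\rceil$ eigenvectors of $P(\Phi\Phi^\top)$, or onto all of them if there are fewer. This matrix has trace at most $8\ell^2$. The squares of its remaining eigenvalues therefore sum to at most $(8\ell^2)^2/r\le\theta^2m^2$, which gives flatness.
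- The pair $(\Psi,\theta)$, where $\Psi$ consists of the coordinates of $\Phi$ for intervals of length one. By (2), $\|P\Psi\|^2\le\sum_j4/(Gj)\le\theta$. Since $0\le\langle\Psi(z),\Psi(z')\rangle\le\theta m^2$, we get
$$\|P(\Psi\Psi^\top)\|_{\mathrm F}^2=\mathbb E_{z,z'\sim P}\langle\Psi(z),\Psi(z')\rangle^2\le\theta m^2\|P\Psi\|^2\le\theta^2m^2.$$
So $\Psi$ is flat, and every plausible $Q$ has $\|Q\Psi\|\le65\sqrt\theta$.

All the sets used above are determined by $\mathbf x$ and the endpoints of $O(N(\ell+G))$ prefixes. Since $\log|Z|=O(G)$, property 3 follows.

**Step 3: the list.** We give each plausible $Q$ a *signature* with two parts.

The first part is a point within $\sqrt\theta$ of $\Pi Q\Phi$, taken from a fixed net of the ball of radius $m\sqrt\theta$ in the range of $\Pi$. A volume argument gives a net of size at most $(3m)^r$.

For the second part, let $n'=\lceil1/\theta\rceil$. It is a multiset $W$ of at most $130\gamma n'$ points such that every prefix $R$ of every order satisfies
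$$\Big|\sqrt{|W\cap R|/n'}-\sqrt{Q(R\cap H)}\Big|=O(\sqrt{\ell\theta}).\tag{3}$$
To see that $W$ exists, draw $n'$ points from $Q$ and keep those in $H$. The size bound holds with probability at least $1/2$. Group the prefixes of each order by the value $\lfloor n'Q(R\cap H)\rfloor$. Up to an additional error $1/\sqrt{n'}$, it suffices to prove (3) for the shortest and longest prefix of each group. There are at most $2N(n'+1)=O(G^2)$ of these. By (C1) and a union bound, (3) holds with probability at least $3/4$.

For each signature that occurs, fix one plausible $Q'$ with that signature, and put $(a_{Q'}(x_i))_{i\le m}$ in $\mathcal L$. All choices are made deterministically from $P$ and $\mathbf x$. The list is nonempty because $P$ is plausible.

We have $\gamma n'=O(1+\ell^2/(\theta m)^2)$ and $\ln|Z|=O(d+\ell)$. Therefore
$$\ln|\mathcal L|\le r\ln(3m)+130\gamma n'\ln(|Z|+1)=O\Big(d\ell+\frac{d\ell^5}{(\theta m)^2}\Big)=O(n^{2/3}d^{1/3}\ell^3).$$
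This gives property 1 for large $C_0$.

**Step 4: equal signatures give similar predictions.** Let $Q,Q'$ be plausible with the same signature. Then $\|Q\Phi-Q'\Phi\|\le130\sqrt\theta$. Write $\Phi_i,\Psi_i$ for the coordinates belonging to order $i$, and let
$$\beta_i=\sqrt N\big(\|Q\Phi_i-Q'\Phi_i\|+\|Q\Psi_i\|+\|Q'\Psi_i\|\big).$$
By Cauchy–Schwarz, $\frac1N\sum_i\beta_i\le260\sqrt\theta$.

Let $R$ be a nonempty prefix of an order $i$ that is not exceptional for $Q$. Choose the least $j$ with $R\subseteq R_{i,j}$. Then $R_{i,j-1}\subseteq R$, and by (1),
$$j/G\le P(R\setminus H_1)+1/G\le4(Q(R)+1/n).$$
The interval $(0,j]$ is a disjoint union of at most $\ell$ dyadic intervals, all with right endpoint at most $j$. Apply Cauchy–Schwarz to their coordinates, and use $\Psi_i$ to bound the mass of $R_{i,j}\setminus R$ outside $H$. This gives
$$|Q(R\setminus H)-Q'(R\setminus H)|\le\beta_i\sqrt{\ell j/G}\le2\beta_i\sqrt{\ell\,(Q(R)+1/n)}.$$
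Both distributions satisfy (3) with the same $W$, and $\ell\theta\le1/n$. Hence
$$|Q(R\cap H)-Q'(R\cap H)|=O\Big(\sqrt{\ell\theta\,(Q(R)+1/n)}\Big).$$

So the prefixes of order $i$ satisfy the inequality of Lemma 5 with $\alpha_i=O(\sqrt{n\ell}\,(\beta_i+\sqrt\theta))$. Apply that lemma at each point whose two orders are both non-exceptional, and bound the difference by 1 at the others. We obtain
$$\frac1m\sum_{i\le m}|a_Q(x_i)-a_{Q'}(x_i)|=O(\ell\sqrt{n\theta}+\ell\eta)=O(\varepsilon/\sqrt{C_0}).$$
This proves property 2. ∎

### 4.3 The Prover's Classifier

The list depends on the verifier's points, which the prover does not know. The prover can still find one classifier that competes with it. For a labeled sample $S$ with points $\mathbf x$, write $L_S(v)=\frac1m\sum_i|v_i-y_i|$. Say that $h$ *fails on $S$* if
$$L_S(h)>\min_{v\in\mathcal L(P,\mathbf x)}L_S(v)+\varepsilon/4.$$

**Lemma 8.** Fix $P$. From $\mathrm{poly}(G)$ samples of $D$ one can find, with probability at least $1-1/G$, a Boolean classifier that fails on $S\sim D^m$ with probability at most $2/G$.

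*Proof.* For $p:X\to[0,1]$, let $h_p=\mathbf 1[p\ge1/2]$, and let $T_p(S)$ indicate that $h_p$ fails on $S$. Let $D_p$ have the same marginal on $X$ as $D$, with labels drawn from $\mathrm{Bernoulli}(p(x))$.

Under $D_p^m$, condition on $\mathbf x$. This fixes the list, and $h_p$ minimizes the expected loss at every point. By Hoeffding's inequality,
$$\mathbb E_{D_p^m}T_p\le|\mathcal L|\,e^{-\varepsilon^2m/32}\le1/G.$$

Let $\mathcal F_p$ consist of the functions
$$x\mapsto\pm\big(T_p(\dots,(x,1),\dots)-T_p(\dots,(x,0),\dots)\big),$$
over all choices of the position and of the other $m-1$ examples. Then $\ln|\mathcal F_p|=O(md)$. Replacing the samples one at a time gives
$$\mathbb E_{D^m}T_p\le1/G+m\max_{\phi\in\mathcal F_p}\mathbb E_D[\phi(x)(y-p(x))].$$
It suffices to find $p$ for which the maximum is at most $\xi=1/(Gm)$.

Start with $p\equiv1/2$. In each round, estimate all these correlations to within $\xi/4$ on fresh samples. Stop if every estimate is at most $3\xi/4$. Otherwise take a $\phi$ with a larger estimate, whose true correlation is at least $\xi/2$. Replace $p$ by $p+\xi\phi/2$, clipped to $[0,1]$.

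Each update decreases $\mathbb E_D(y-p(x))^2$ by at least $\xi^2/4$, so there are at most $\xi^{-2}$ updates. By Hoeffding's inequality and a union bound, $\mathrm{poly}(G)$ samples suffice for all the estimates. ∎

*Proof of Theorem 1.* We analyze Protocol 1 of Appendix A.

For soundness, fix the prover's message $(P,h)$. Except with probability $1/G$, the validation sample $S$ estimates both $L_D(h)$ and $L_D(a_D)$ to within $\varepsilon/4$.

The test samples are independent of $S$. So if $D$ is not plausible for $(P,\mathbf x)$, some test rejects except with probability $1/G$. If $D$ is plausible and the verifier accepts, take $v$ from property 2 of Lemma 7. Then
$$L_D(h)\le L_S(h)+\tfrac\varepsilon4\le L_S(v)+\tfrac\varepsilon2\le L_S(a_D)+\tfrac{3\varepsilon}4\le L_D(A)+\varepsilon.$$

For completeness, let $P$ be the empirical distribution of $\mathrm{poly}(G)$ samples. Apply Hoeffding's inequality to all pairwise intersections of sets in the family of property 3. Except with probability $1/G$, the acceptance condition of Lemma 6 then holds for every test and every $\mathbf x$.

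By Lemmas 6 and 8, the verifier rejects with probability $O(\ell/G)$. Together with soundness, the total error is $O(\ell/G)\le\delta$. The verifier uses $O(m\ell)$ samples, as claimed. ∎

## 5 Discussion and Future Work

In both of our settings, the cost of verification is governed by how much an algorithm can learn from features of the distribution that the verifier cannot test. Monotonicity keeps this quantity small for voting rules, while adaptivity makes it grow quickly.

The main remaining question is computational. Our verifiers search exponentially large lists, and we do not know the best sample complexity when both parties must run in polynomial time. We also have not optimized the prover's sample complexity.

Theorem 2 matches Theorem 1 when $k$ is polylogarithmic and $d\gtrsim\log^3n$. Larger $k$, or constant-dimensional Euclidean data, may allow better protocols. Finally, Theorem 3(b) shows that protocols for highly adaptive algorithms, such as top-down decision tree learners, will have to use more than a bound on their partition size.

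## A Protocol for Voting Rules

**Protocol 1.** The parameters are as in Section 4.

*Prover.*

1. Let $P$ be the empirical distribution of $\mathrm{poly}(G)$ samples.
2. Using fresh samples, find $h$ by Lemma 8.
3. Send $(P,h)$.

*Verifier.*

1. Draw a validation sample $S\sim D^m$, with points $\mathbf x$.
2. Construct the pairs $(F,t)$ and the list $\mathcal L(P,\mathbf x)$ of Lemma 7.
3. Draw $O(m\ell)$ fresh samples. Run the test of Lemma 6 for every pair on these same samples, and reject if any test rejects.
4. Reject if $h$ fails on $S$. Otherwise output $h$.

## B Verification of Statistical Queries Answered by Samples

### B.1 The Upper Bound

**Lemma 9.** There is a constant $C$ as follows. Let $n\ge3$, $1\le r\le n$, $1\le m\le n/\ln n$ and $p\in\Delta([n])$. There are a distribution $R$ on $[n]^n$ and a test, using two samples of independent $\mathrm{Poisson}(m)$ sizes from an unknown $q$, that does the following with probability at least $1-e^{-r}$.

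- It accepts if $\|p-q\|_1\le n^{-2}$.
- It rejects if $\mathrm{KL}(q^n\|R)>C(n/m)\sqrt{nr}$.

*Proof.* Split symbol $i$ uniformly at random into $\lfloor np_i\rfloor+1$ parts. There are now at most $2n$ symbols, all with $p_i\le1/n$. It suffices to construct $R$ on these symbols, since merging them back cannot increase divergence.

Let $\tau=\sqrt{nr}$, $\varphi=\tau/n$, $\bar p_i=1-e^{-mp_i}$ and $\bar q_i=1-e^{-mq_i}$. Let $B_i,B_i'$ indicate whether $i$ appears in each of the two samples. These are independent $\mathrm{Bernoulli}(\bar q_i)$ variables. Define
$$Y=\sum_i\frac{(B_i-\bar p_i)(B'_i-\bar p_i)}{\bar p_i+\varphi},\qquad\mu=\mathbb EY=\sum_i\frac{(\bar q_i-\bar p_i)^2}{\bar p_i+\varphi}.$$
The summands of $Y$ are bounded by $1/\varphi$ in absolute value. Since $\mathbb E(B_i-\bar p_i)^2\le2\bar p_i+|\bar q_i-\bar p_i|$, we have $\operatorname{Var}Y\le16n+2\mu/\varphi$. Note that $r/\varphi=\tau$. By Bernstein's inequality, except with probability $e^{-r}$,
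$$|Y-\mu|=O(\tau+\sqrt{\tau\mu})\le C_1\tau+\mu/2.$$

Accept if $Y\le(C_1+2)\tau$. With the required probability, this accepts when $\mu\le\tau$, which covers the first case. It rejects when $\mu>C_2\tau$, where $C_2=4C_1+4$. It remains to construct one $R$ that works for all $q$ with $\mu\le C_2\tau$.

Call $i$ *heavy* if $mq_i>2$. Each heavy symbol contributes at least $(e^{-1}-e^{-2})^2/2>1/40$ to $\mu$, so there are at most $k=40C_2\tau$ of them. Let $w_i=\lceil nq_i\rceil/n$ for heavy symbols, and $w_i=p_i+\varphi/m$ for the others.

For the latter, $|\bar q_i-\bar p_i|\ge e^{-2}m|q_i-p_i|$ and $\bar p_i+\varphi\le mw_i$. By (C2),
$$\mathrm{KL}\big(q\,\big\|\,w/\|w\|_1\big)\le\sum_i\frac{(q_i-w_i)^2}{w_i}\le\frac{2e^4\mu}m+\frac{4\tau}m+\frac kn=O(\tau/m).$$
At most $(2n^2+1)^k$ vectors $w$ can arise. Let $R$ be the uniform mixture of the products $(w/\|w\|_1)^n$ over all of them. Then $\mathrm{KL}(q^n\|R)=O(n\tau/m+\tau\ln n)=O(n\tau/m)$. ∎

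*Proof of Theorem 3(a).* We may let $A$ choose maps $\pi:\Omega\to[n]$ and receive the whole sequence $\pi(z_1),\dots,\pi(z_n)$. We may also assume $n$ is large in terms of $b,\varepsilon,\delta$. Otherwise the verifier runs $A$ a constant number of times and selects the best output on a holdout set.

Let $K$ be a large constant depending on $b,\varepsilon,\delta$. Put
$$m=\lceil n^{\lambda_b}\rceil,\qquad r_0=K,\qquad r_t=K(n/m)\sqrt{nr_{t-1}}.$$
With $\kappa=n^{1-\lambda_b}$, induction gives $r_t\le K^2\kappa^{3\cdot2^b-3\cdot2^{b-t}}\le K^2m\le n$ for $t\le b$. In particular, the sequence is increasing.

**The protocol.** The prover sends the empirical distribution $P$ of $\mathrm{poly}(n)$ samples. A *simulation* runs $A$ and answers its round-$t$ map $\pi$ by a draw from the distribution $R$ of Lemma 9, for $p=\pi(P)$ and $r=r_{t-1}$.

For each $t=0,\dots,b$, the verifier performs a group of $\lceil e^{r_t/2}\rceil$ independent simulations.

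- For $t<b$, it applies the test of Lemma 9, with $r=r_t$, to the round-$(t+1)$ map of each simulation. All tests share the same two samples. It rejects if a test rejects or if a Poisson sample size exceeds $2m$.
- For $t=b$, it returns the simulated output with the least loss on $O((r_b+\ln(1/\delta))/\varepsilon^2)$ fresh samples.

The verifier uses $O(m)$ samples in total.

**Soundness.** Fix $P$. Call a round-$t$ map $\pi$ *bad* if $\mathrm{KL}(\pi(D)^n\|R)>Cr_t/K$. Define a *hybrid* execution that answers bad maps as in a simulation, and all other maps with real samples.

Consider the coins of $A$ together with the first $t$ answers. By the chain rule, the divergence of their hybrid law from their simulated law is at most $Cbr_t/K$. Let $\eta=\varepsilon/(3b+3)$. By (C3), an event about them with hybrid probability at least $\eta$ has simulated probability at least $e^{-r_t/4}$, for large $K$. It therefore occurs in group $t$, except with probability $\exp(-e^{K/4})$.

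If some round has a bad map with hybrid probability at least $\eta$, the verifier finds one and rejects, except with probability $\exp(-e^{K/4})+e^{-K}$.

Otherwise the hybrid and real executions are within total variation distance $b\eta$. By Markov's inequality, a real output has loss at most $L_D(A)+\varepsilon/2$ with probability at least $\varepsilon/3$. This event has hybrid probability at least $\eta$, so with high probability group $b$ contains such an output. The final sample estimates every loss in that group to within $\varepsilon/4$, except with probability $\delta/4$. In both cases the error is at most $\delta/2$.

**Completeness.** Condition on the coins of $A$ in all simulations, which are independent of $P$. Over all possible answers, these coins give rise to $\exp(O(n\ln n))$ maps. By Hoeffding's inequality, $\mathrm{poly}(n)$ prover samples ensure $\|\pi(P)-\pi(D)\|_1\le n^{-2}$ for all of them, with probability $1-o(1)$.

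The verifier then rejects with probability at most $\sum_{t<b}2e^{-r_t/2}+o(1)\le\delta/2$. Together with soundness, this proves completeness. ∎

### B.2 The Lower Bound

*Proof of Theorem 3(b).* We may assume $s$ is even. We may also assume $b\le\log_2\log_2s$, since $b=\lfloor\log_2\log_2s\rfloor$ already gives $s^{\lambda_b}\ge s/2$. Put
$$\kappa=s^{1-\lambda_b},\qquad r_t=\kappa^{3\cdot2^b-3\cdot2^{b-t}},\qquad\beta_t=\sqrt{r_t/s},\qquad M_t=\lceil e^{r_t/100}\rceil.$$
Then $r_0=1$, $r_1\ge\sqrt s$, $r_b=s/\kappa$ and $r_t^2=\kappa^2sr_{t-1}$.

For each $t\in[b]$, choose independent uniform codewords $c_t(1),\dots,c_t(M_t)\in\{\pm1\}^{s/2}$. Write $\langle c,c'\rangle$ for the average of $c_ic_i'$. By Hoeffding's inequality, with probability $1-o(1)$ any two codewords of the same code satisfy $\langle c,c'\rangle\le1/2$.

**The task.** Consider the tree whose nodes are the sequences in $[M_1]\times\dots\times[M_t]$, for $0\le t\le b$. A sample consists of an index $i\in[s/2]$ and a sign $\xi_v$ for every node $v$. Hypotheses are leaves, and leaf $\sigma$ has loss $\mathbf 1[\xi_\sigma=-1]$.

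Let $D_0$ be uniform, so that every hypothesis has loss $1/2$. For a leaf $\sigma$, let $D_\sigma$ have density
$$f_\sigma=(1+\xi_\sigma)\prod_{t=1}^b\big(1+\beta_t\,c_t(\sigma_t)_i\,\xi_{\sigma_{<t}}\big)$$
with respect to $D_0$. Under $D_\sigma$, leaf $\sigma$ has loss zero.

**The algorithm.** In round $t$, the algorithm is at a node $v$ of depth $t-1$. It queries the partition by $(i,\xi_v)$, which has size $s$. It moves to the child whose codeword $c$ maximizes the empirical mean of $c_i\xi_v$.

Suppose $v=\sigma_{<t}$, and let $c$ be the correct codeword and $c'$ another. The variable $(c_i-c'_i)\xi_v\in[-2,2]$ has mean at least $\beta_t/2$. By Hoeffding's inequality, the algorithm misses $\sigma$ with probability at most $\sum_tM_te^{-r_t/32}=o(1)$. Thus $L_{D_\sigma}(A)\le1/10$.

**Indistinguishability.** Let $m=\lfloor r_b/1000\rfloor$, and let $\sigma,\sigma'$ be independent uniform leaves. The $\chi^2$-divergence of $\mathbb E[D_\sigma^m]$ from $D_0^m$ satisfies
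$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\big(D_0(f_\sigma f_{\sigma'})\big)^m.$$
If the leaves first differ at level $t$, then
$$D_0(f_\sigma f_{\sigma'})=\big(1+\beta_t^2\langle c_t(\sigma_t),c_t(\sigma'_t)\rangle\big)\prod_{j<t}(1+\beta_j^2).$$
Averaged over the codes, its $m$th power is at most
$$\exp\Big(\frac{m^2\beta_t^4}s+m\sum_{j<t}\beta_j^2\Big)\le\exp\Big(10^{-6}r_{t-1}+10^{-3}\sum_{1\le j<t}r_j\Big).$$
This case has probability at most $\exp(-10^{-2}\sum_{1\le j<t}r_j)$.

If the leaves are equal, the $m$th power is at most $2^m\exp(10^{-3}\sum_{j=1}^br_j)$. That case has probability at most $\exp(-10^{-2}\sum_{j=1}^br_j)$. Summing over the cases,
$$\mathbb E[\chi^2]\le e^{10^{-6}}-1+\sum_{t=1}^be^{-r_t/200}\le1/100.$$

By Markov's inequality, some choice of codes has both the inner product property and $\chi^2\le1/4$. For these codes the total variation distance is at most $1/4$. Lemma 4 gives $m_V>m-200=\Omega(s^{\lambda_b})$. ∎

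## C Concentration of Measure

Let $Y$ be a sum of $n$ independent variables.

- **Hoeffding.** If each lies in an interval of length $a$, then $\Pr[Y-\mathbb EY\ge nt]\le e^{-2nt^2/a^2}$.
- **Bernstein.** If each has absolute value at most $a$, then for $r\ge1$ we have $|Y-\mathbb EY|=O(\sqrt{r\operatorname{Var}Y}+ar)$, except with probability $e^{-r}$.
- **Chernoff.** If $Y\sim\mathrm{Bin}(n,p)$, then $\Pr[Y\le np/2]\le e^{-np/8}$, and $\Pr[Y\ge2\mu]\le e^{-\mu/3}$ for $\mu\ge np$. Since binary relative entropy is at least $(\sqrt q-\sqrt p)^2$, we also have
$$\Pr\Big[\big|\sqrt{Y/n}-\sqrt p\big|\ge t\Big]\le2e^{-nt^2}.\tag{C1}$$

For divergences, we use $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ and $4\,\mathrm{TV}^2\le\chi^2$. For a distribution $q$ and a positive vector $w$, two applications of $\ln x\le x-1$ give
$$\mathrm{KL}\big(q\,\big\|\,w/\|w\|_1\big)\le\sum_i\Big(q_i\ln\frac{q_i}{w_i}-q_i+w_i\Big)\le\sum_i\frac{(q_i-w_i)^2}{w_i}.\tag{C2}$$
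Finally, data processing applied to the indicator of an event $E$ with $\mu(E)>0$ gives
$$\nu(E)\ge\exp\Big(-\frac{\mathrm{KL}(\mu\|\nu)+1}{\mu(E)}\Big).\tag{C3}$$
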